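# Tensor Network-Constrained Kernel Machines as Gaussian Processes: A Short Proof by Merging Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel machines whose weights form a Canonical Polyadic Decomposition (CPD) or a Tensor Train (TT) with i.i.d. cores converge to a Gaussian Process (GP) as their ranks grow. Wesel and Batselier obtain this result by three separate arguments, the last of which invokes a limit theorem for deep neural networks. In this paper we give a short, self-contained proof. Its one lemma says that the first two cores of a TT can be replaced by a single Gaussian core, with an error controlled by the rank between them alone. Repeating this step yields the sequential and the simultaneous limit together. The proof needs only finite second moments, and the ranks may grow at arbitrary relative speeds.

## 1 Introduction

*Tensor Networks* (TNs) such as the CPD [1] and the TT [2] describe a large tensor through a few small cores. When they parameterize the weights of a kernel machine, the model can use exponentially many features at a modest cost [3]. A prior on the cores then induces a prior on functions, which is in general not Gaussian.

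Wesel and Batselier [4] showed that this prior tends to a *Gaussian Process* (GP, [5]) in the limit of large ranks. For the CPD this follows from the Central Limit Theorem (CLT). The TT is harder, because its summands share parameters and are dependent. When the ranks diverge one after another, [4] argues by induction over hidden random functions. When they diverge together, [4] appeals to a theorem of Matthews et al. [6] on deep networks with Gaussian weights, whose proof rests on a CLT for exchangeable arrays.

In this paper we derive both TT limits from one elementary estimate. We work with the weight vector and contract the cores from left to right, as Guo and Draper [7] did for Gaussian cores in the sequential limit. Our contribution is to show that the error of one contraction is small *uniformly in all the other ranks*. The simultaneous limit then follows from the triangle inequality. No exchangeable CLT, law of large numbers or moment of order above two is needed.

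Section 2 defines the models. Section 3 states the theorems and the lemma behind them. Section 4 compares the argument with earlier ones, and Section 5 concludes. Notation is collected in Appendix A and the proofs in Appendix B.

## 2 Background

### 2.1 Product Kernels

For $d=1,\dots,D$, fix basis functions $\varphi^{(d)}:\mathbb R\to\mathbb R^{M_d}$ and a positive semidefinite matrix $\Lambda^{(d)}\in\mathbb R^{M_d\times M_d}$. Put $\varphi(x)=\bigotimes_d\varphi^{(d)}(x_d)$ and $\Lambda=\bigotimes_d\Lambda^{(d)}$. If $w\sim\mathcal N(0,\Lambda)$, then $f(x)=\langle\varphi(x),w\rangle$ is the centered GP with kernel

$$
k(x,x')=\varphi(x)^{\mathrm T}\Lambda\,\varphi(x')=\prod_{d=1}^D\varphi^{(d)}(x_d)^{\mathrm T}\Lambda^{(d)}\varphi^{(d)}(x_d').
$$

For any finite or countable set of inputs $\{x_n\}$, the map $w\mapsto(\langle\varphi(x_n),w\rangle)_n$ is continuous for the product topology. Hence, if the weights converge in distribution to $\mathcal N(0,\Lambda)$, the outputs converge to $\mathcal{GP}(0,k)$ on every such set. It therefore suffices to study the weights, whose dimension does not depend on the ranks.

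### 2.2 Tensor Network-Constrained Kernel Machines

Let $\mu_d$ be any distribution on $\mathbb R^{M_d}$ with mean zero and covariance $\Lambda^{(d)}$. Below, each vector $\xi^{(d)}$ has law $\mu_d$, whatever its subscripts, and all these vectors are independent.

**Definition 2.1 (CPD-constrained kernel machine).** The $d$-th core has columns $R^{-1/(2D)}\xi^{(d)}_r$ for $r=1,\dots,R$. The model is $f_{\mathrm{CPD}}(x)=\langle\varphi(x),w_{\mathrm{CPD}}\rangle$, where

$$
w_{\mathrm{CPD}}=\frac1{\sqrt R}\sum_{r=1}^R\xi^{(1)}_r\otimes\cdots\otimes\xi^{(D)}_r. \tag{1}
$$

**Definition 2.2 (TT-constrained kernel machine).** Let $R_0=R_D=1$. The $d$-th core has fibers $(R_{d-1}R_d)^{-1/4}\xi^{(d)}_{r_{d-1},r_d}$, where each $r_j$ ranges over $1,\dots,R_j$. The model is $f_{\mathrm{TT}}(x)=\langle\varphi(x),w_{\mathrm{TT}}\rangle$, where

$$
w_{\mathrm{TT}}=\frac1{\sqrt{R_1\cdots R_{D-1}}}\sum_{r_1,\dots,r_{D-1}}\xi^{(1)}_{1,r_1}\otimes\xi^{(2)}_{r_1,r_2}\otimes\cdots\otimes\xi^{(D)}_{r_{D-1},1}. \tag{2}
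$$

These are the priors of [4]: the columns have covariance $R^{-1/D}\Lambda^{(d)}$ and the fibers have covariance $(R_{d-1}R_d)^{-1/2}\Lambda^{(d)}$.

The laws $\mu_d$ do not vary with the ranks. This is implicit in the use of the i.i.d. CLT in [4], and some such convention is necessary. Indeed, take $D=2$ and $M_1=M_2=1$, and let $\mu_1$ put mass $1/(2R^2)$ on each of $\pm R$ and the rest on $0$. Its variance is one, yet the model vanishes with probability at least $1-1/R$.

## 3 TN-Constrained Kernel Machines as GPs

We start with the CPD, which is Theorem 3.1 of [4].

**Theorem 3.1 (GP limit of the CPD model).** *As $R\to\infty$, $w_{\mathrm{CPD}}$ converges in distribution to $\mathcal N(0,\Lambda)$. Consequently $f_{\mathrm{CPD}}$ converges in distribution to $\mathcal{GP}(0,k)$.*

*Proof.* See Appendix B.1.

The next statement contains both Theorem 3.2 of [4] and its simultaneous version in Appendix B.3 of [4].

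**Theorem 3.2 (GP limit of the TT model).** *Let $D\ge2$. Then $w_{\mathrm{TT}}$ converges in distribution to $\mathcal N(0,\Lambda)$, and consequently $f_{\mathrm{TT}}$ to $\mathcal{GP}(0,k)$, in each of the following senses:*

1. *sequentially, as $R_1\to\infty$, then $R_2\to\infty$, and so on up to $R_{D-1}$;*
2. *simultaneously, as $\min(R_1,\dots,R_{D-1})\to\infty$ in any manner.*

*Proof.* See Appendix B.3.

The entries within a fiber may be dependent, and the matrices $\Lambda^{(d)}$ may be singular.

### 3.1 Merging Two Cores

Theorem 3.2 follows by applying the next lemma $D-1$ times.

**Lemma 3.3 (Merging two cores).** *Let $w=w_{\mathrm{TT}}$ with $D\ge2$. Let $w'$ be the vector (2) built from $D-1$ cores, with ranks $R_2,\dots,R_{D-1}$ and laws*

$$
\mathcal N(0,\Lambda^{(1)}\otimes\Lambda^{(2)}),\ \mu_3,\ \dots,\ \mu_D .
$$

*For $D=2$ this means $w'\sim\mathcal N(0,\Lambda)$. Then for every vector $t$,*

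$$
\lim_{R_1\to\infty}\ \sup_{R_2,\dots,R_{D-1}}\left|\mathbb E e^{i\langle t,w\rangle}-\mathbb E e^{i\langle t,w'\rangle}\right|=0 .
$$

*Proof.* See Appendix B.2.

The idea is as follows. Given cores $3,\dots,D$, the variable $\langle t,w\rangle$ is a normalized sum of $R_1$ i.i.d. terms, and $\langle t,w'\rangle$ is Gaussian with *exactly the same variance*. This variance is random, but since both sides share it we never have to show that it concentrates. It remains to run the textbook proof of the CLT and check that its remainder does not depend on the other ranks.

### 3.2 Convergence Rates to the GP

The rates in Corollaries 3.3 and 3.4 of [4] are separate claims, which we do not reprove. The second of them, of order $R^{-(D-1)/2}$ for equal TT ranks $R$, already fails for the test function $\cos$ when $D\ge4$.

To see this, take Gaussian laws $\mu_d$ and an input with $k(x,x)=1$. Given the first $D-1$ cores, $f_{\mathrm{TT}}(x)$ is centered Gaussian with some variance $\nu$. Given the first core alone, the terms of (2) are uncorrelated, so $\mathbb E[\nu\mid\text{first core}]$ has the law of $\chi^2_{R_1}/R_1$. Jensen's inequality gives

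$$
\mathbb E\cos f_{\mathrm{TT}}(x)=\mathbb E e^{-\nu/2}\ \ge\ \Big(1+\frac1{R_1}\Big)^{-R_1/2}=e^{-1/2}\Big(1+\frac1{4R_1}+O(R_1^{-2})\Big).
$$

The value under the GP is $e^{-1/2}$, so the error is at least of order $1/R_1$, however large the other ranks are.

## 4 Related Work

GP limits of wide networks go back to Neal [8]. Lee et al. [9] treated deep networks in the sequential limit, and Matthews et al. [6] in the simultaneous limit. The two TT arguments of [4] follow these works respectively. The theorem of [6] concerns Gaussian weights that do not depend on the input. In a TT, the matrices that play this role depend on the input and need not be Gaussian. A direct proof avoids having to bridge this difference.

The closest earlier argument is that of Guo and Draper [7, Appendix A]. They contract a ring of Gaussian cores one at a time in weight space and take the bond dimensions to infinity sequentially. The contraction scheme is theirs. With the other ranks held fixed, Lemma 3.3 reduces to the ordinary CLT, and part 1 of Theorem 3.2 is essentially their induction. What we add is the supremum in the lemma. In a similar spirit, Li and Woodruff [10] compare a product of Gaussian matrices with a single Gaussian matrix in total variation.

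Simultaneous limits with non-Gaussian weights are known for neural networks, by longer routes. Hanin [11] assumes moments of all orders, proves concentration of the conditional covariance for Gaussian weights, and then applies a Lindeberg exchange. Bassetti and De Palma [12] assume moments of order above two. They combine Rosenthal's inequality, a conditional Lyapunov CLT and a law of large numbers for exchangeable arrays. Giovagnini, Kotitsas and Romito [13] replace the layers by Gaussian ones in a telescoping sum and then invoke known results for the deep Gaussian network that remains. We also telescope, but each of our steps removes a core, so the final object is already the limit.

The computation in Appendix B.2 is modeled on the classical proof of the CLT by characteristic functions [14, Chapter 3]. For the CPD we keep the single CLT used in [4], applied to the weights instead of the outputs.

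## 5 Conclusion

We gave an elementary proof that CPD and TT-constrained kernel machines with i.i.d. cores converge to a GP. For the TT, one estimate on two adjacent cores replaces both the induction over hidden functions and the appeal to the theory of deep networks. It covers every centered prior with finite covariance and every way of sending all ranks to infinity together.

## References

[1] F. L. Hitchcock. The expression of a tensor or a polyadic as a sum of products. *Journal of Mathematics and Physics*, 6:164–189, 1927.

[2] I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5):2295–2317, 2011.

[3] E. M. Stoudenmire and D. J. Schwab. Supervised learning with tensor networks. *Advances in Neural Information Processing Systems*, 2016.

[4] F. Wesel and K. Batselier. Tensor network-constrained kernel machines as Gaussian processes. arXiv:2403.19500, 2024; *AISTATS*, PMLR 258:2161–2169, 2025. Numbering refers to the March 2024 version.

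[5] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[6] A. G. de G. Matthews, M. Rowland, J. Hron, R. E. Turner and Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271, 2018.

[7] E. Guo and D. Draper. Neural tangent kernel of matrix product states: convergence and applications. arXiv:2111.14046, 2021.

[8] R. M. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

[9] J. Lee, Y. Bahri, R. Novak, S. S. Schoenholz, J. Pennington and J. Sohl-Dickstein. Deep neural networks as Gaussian processes. *ICLR*, 2018.

[10] Y. Li and D. P. Woodruff. The product of Gaussian matrices is close to Gaussian. *APPROX/RANDOM*, article 35, 2021.

[11] B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. *Annals of Applied Probability*, 33(6A):4798–4819, 2023.

[12] F. Bassetti and V. De Palma. Gaussian equivalence for CNN with non-Gaussian weights. arXiv:2610.25928, 2026.

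[13] F. Giovagnini, S. Kotitsas and M. Romito. Universality in deep neural networks: an approach via the Lindeberg exchange principle. arXiv:2605.02771, 2026.

[14] R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

## A Notation

We write $|\cdot|$ for the Euclidean norm and $\otimes$ for the Kronecker product, so that $|u\otimes v|=|u||v|$. We set $\tau_d=\operatorname{tr}\Lambda^{(d)}=\mathbb E|\xi^{(d)}|^2$. If $u$ and $v$ are independent and centered, then $u\otimes v$ is centered with covariance $\operatorname{Cov}(u)\otimes\operatorname{Cov}(v)$.

We use three classical facts [14, Chapter 3]. In the first two, $v,v_1,v_2,\dots$ are i.i.d. centered vectors with finite covariance $\Sigma$.

- **Taylor expansion.** $\mathbb E e^{i\langle a,v\rangle}=1-\frac12a^{\mathrm T}\Sigma a+o(|a|^2)$ as $a\to0$.
- **CLT.** $n^{-1/2}(v_1+\dots+v_n)$ converges in distribution to $\mathcal N(0,\Sigma)$.
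- **Lévy's continuity theorem.** Random vectors converge in distribution to a random vector $z$ if their characteristic functions converge pointwise to that of $z$.

## B Proofs

### B.1 GP Limit of the CPD Model

*Proof of Theorem 3.1.* The summands of (1) are i.i.d. and centered, with covariance $\bigotimes_d\Lambda^{(d)}=\Lambda$. The CLT gives the claim for the weights, and Section 2.1 transfers it to the outputs. ∎

### B.2 Merging Two Cores

*Proof of Lemma 3.3.* Write $R=R_1$, $u_r=\xi^{(1)}_{1,r}$ and $v_{r,s}=\xi^{(2)}_{r,s}$. Collect the remaining cores in

$$
y_s=\frac1{\sqrt{R_2\cdots R_{D-1}}}\sum_{r_3,\dots,r_{D-1}}\xi^{(3)}_{s,r_3}\otimes\cdots\otimes\xi^{(D)}_{r_{D-1},1},\qquad s=1,\dots,R_2,
$$

with $y_1=1$ if $D=2$. Let the $g_s$ be i.i.d. $\mathcal N(0,\Lambda^{(1)}\otimes\Lambda^{(2)})$ and independent of all cores. Then

$$
w=\frac1{\sqrt R}\sum_{r=1}^R\sum_s u_r\otimes v_{r,s}\otimes y_s,\qquad w'=\sum_s g_s\otimes y_s .
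$$

Two distinct terms of $y_s$ use different fibers of some core, so they are orthogonal in $L^2$. Hence

$$
\mathbb E\sum_s|y_s|^2=\tau_3\cdots\tau_D. \tag{3}
$$

**Step 1: a Taylor remainder that does not depend on $R_2$.** Consider finite sums $V=\sum_s\langle a_s,v_s\rangle$ of any length, with deterministic $a_s$ and i.i.d. $v_s\sim\mu_2$. Define the nondecreasing function

$$
\rho(\alpha)=\sup\Big\{\big|\mathbb E e^{iV}-1+\tfrac12\mathbb EV^2\big|\ :\ \sum_s|a_s|^2\le\alpha\Big\},
$$

which depends only on $\mu_2$. We claim that

$$
\rho(\alpha)\le\tau_2\alpha\quad\text{for all }\alpha\ge0,\qquad \rho(\alpha)=o(\alpha)\quad\text{as }\alpha\to0. \tag{4}
$$

The first bound follows from $|e^{iV}-1-iV|\le V^2/2$, together with $\mathbb EV=0$ and $\mathbb EV^2\le\tau_2\alpha$.

For the second, write the Taylor expansion near zero as $\mathbb E e^{i\langle a,v_s\rangle}=\exp\big(-\frac12a^{\mathrm T}\Lambda^{(2)}a+|a|^2\eta(a)\big)$, where $\eta(a)\to0$ as $a\to0$. For small $\alpha$, multiplying over $s$ gives

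$$
\mathbb E e^{iV}=\exp\big(-\tfrac12\mathbb EV^2+\theta\big),\qquad|\theta|\le\alpha\sup_{|a|^2\le\alpha}|\eta(a)|=o(\alpha).
$$

The exponent is $O(\alpha)$, so $e^z=1+z+O(|z|^2)$ proves (4).

**Step 2: the CLT given the remaining cores.** Fix $K>0$ and condition on a value of $y=(y_s)$ with $\sum_s|y_s|^2\le K$. Write $\mathbb E_y$ for the conditional expectation. We have $\langle t,w\rangle=R^{-1/2}\sum_rY_r$, where the variables

$$
Y_r=\sum_s\langle t,\,u_r\otimes v_{r,s}\otimes y_s\rangle
$$

are conditionally i.i.d. and centered. Put $\sigma^2=\mathbb E_yY_1^2$. Like the $g_s$, the vectors $u_1\otimes v_{1,s}$ are uncorrelated for different $s$ and have covariance $\Lambda^{(1)}\otimes\Lambda^{(2)}$. So $\langle t,w'\rangle$ is conditionally $\mathcal N(0,\sigma^2)$, and

$$
\mathbb E_ye^{i\langle t,w\rangle}=\big(\mathbb E_ye^{iY_1/\sqrt R}\big)^R,\qquad \mathbb E_ye^{i\langle t,w'\rangle}=\big(e^{-\sigma^2/(2R)}\big)^R. \tag{5}
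$$

If we also condition on $u_1$, then $Y_1/\sqrt R$ is a sum $V$ as in Step 1, with $|a_s|\le|t||u_1||y_s|/\sqrt R$ by Cauchy–Schwarz. Averaging over $u_1$ gives $\sigma^2\le K|t|^2\tau_1\tau_2$ and

$$
\Big|\mathbb E_ye^{iY_1/\sqrt R}-1+\frac{\sigma^2}{2R}\Big|\le\mathbb E\,\rho\Big(\frac{K|t|^2|u_1|^2}{R}\Big). \tag{6}
$$

**Step 3: removing the conditioning.** Compare the two powers in (5) using (6) and the elementary inequalities

$$
|e^{-b}-1+b|\le b^2/2\quad(b\ge0),\qquad |z^R-\zeta^R|\le R|z-\zeta|\quad(|z|,|\zeta|\le1).
$$

By (3) and Markov's inequality, the excluded event $\sum_s|y_s|^2>K$ has probability at most $\tau_3\cdots\tau_D/K$. On it, the two conditional characteristic functions differ by at most $2$. Therefore

$$
\left|\mathbb Ee^{i\langle t,w\rangle}-\mathbb Ee^{i\langle t,w'\rangle}\right|\le\mathbb E\Big[R\,\rho\Big(\frac{K|t|^2|u_1|^2}{R}\Big)\Big]+\frac{(K|t|^2\tau_1\tau_2)^2}{8R}+\frac{2\tau_3\cdots\tau_D}{K}.
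$$

The right-hand side does not involve $R_2,\dots,R_{D-1}$. By (4), the integrand in its first term tends to zero as $R\to\infty$ and is bounded by the integrable variable $\tau_2K|t|^2|u_1|^2$. Let $R\to\infty$, using dominated convergence, and then let $K\to\infty$. ∎

### B.3 GP Limit of the TT Model in the Sequential and Simultaneous Limits

*Proof of Theorem 3.2.* Let $w_1=w_{\mathrm{TT}}$, and obtain $w_{d+1}$ from $w_d$ by merging its first two cores as in Lemma 3.3. For $d\ge2$, the vector $w_d$ is a TT with ranks $R_d,\dots,R_{D-1}$ and laws

$$
\mathcal N(0,\Lambda^{(1)}\otimes\cdots\otimes\Lambda^{(d)}),\ \mu_{d+1},\ \dots,\ \mu_D .
$$

These laws do not depend on the ranks, and $w_D\sim\mathcal N(0,\Lambda)$. Fix $t$. Lemma 3.3, applied to $w_d$, gives a function $\delta_d$ that tends to zero at infinity such that, for all values of the ranks,

$$
\left|\mathbb Ee^{i\langle t,w_d\rangle}-\mathbb Ee^{i\langle t,w_{d+1}\rangle}\right|\le\delta_d(R_d),\qquad d=1,\dots,D-1. \tag{7}
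$$

By Lévy's theorem, $w_d$ converges in distribution to $w_{d+1}$ as $R_d\to\infty$ with the later ranks fixed. This is part 1. Summing (7) over $d$ gives

$$
\left|\mathbb Ee^{i\langle t,w_{\mathrm{TT}}\rangle}-e^{-t^{\mathrm T}\Lambda t/2}\right|\le\sum_{d=1}^{D-1}\delta_d(R_d),
$$

which tends to zero as $\min(R_1,\dots,R_{D-1})\to\infty$. Lévy's theorem gives part 2. In both cases Section 2.1 transfers the convergence to $f_{\mathrm{TT}}$. ∎
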